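# How Many Copies Does an Environment Need? The Fiducial Properties of IO Context-Free Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshinaka's primal learner for IO context-free tree grammars assumes that environments with boundedly many holes tell as much as arbitrary ones. We ask how large the bound must be. One hole suffices to test one tree. For $k\ge2$ trees, a regular language with $n$ states needs $2^{\Theta(n^{k+1})}$ holes in the worst case, and one copying rule at the root keeps the number finite. With two such rules, or with one recursive rule that copies siblings, no computable bound exists, even for two trees and a fixed language.

## 1 Introduction

A distributional learner groups constituents by the environments in which they occur. If the grammar can copy, an environment may have many holes, all filled with the same constituent, and one tree may contain exponentially many environments. Clark and Yoshinaka (2014) and Yoshinaka (2012) therefore let the learner see only boundedly many copies. Clark et al. (2016) and Kanazawa and Yoshinaka (2016) instead restrict the grammars so that the objects the learner needs can be enumerated efficiently.

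To justify the bound for IO context-free tree grammars (IO-CFTGs), Yoshinaka (2012) introduces the *fiducial environment property*. It says that the distributional closure of any $k$ constituents is determined by environments with at most $p$ holes. He notes that it always holds for $k=1$. He leaves open how restrictive it is for larger $k$, and whether it holds for his own example of a grammar of meanings.

This paper studies the least $p$ that works, which we call the *copy number* of the language. One might expect it to reflect how much the grammar copies. We show that it does not. It is finite for regular languages, but can be exponential in the cube of the number of states already for $k=2$. It stays finite if we add one copying rule applied at the root. Our main result is that a second such rule destroys every computable bound. There is a fixed grammar, with kernels of size two and a single duplication in each derivation, for which it is undecidable whether two trees have a common environment. For such grammars the same question is decidable for every given number of holes. A second construction uses no copying rule other than $C(x_1)\to f(x_1,x_1)$. We also show that the dual fiducial property implies the primal one, so the lower bounds apply to both.

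Distributional questions about context-free string languages are already undecidable, but for a different reason: languages of monadic trees have copy number 1. Our languages lie in classes where inclusion and emptiness of intersection are decidable (Comon and Delor, 1994; Bogaert and Tison, 1992).

Two ideas are borrowed. Comparing a list with its own shift comes from second-order and rigid unification (Goldfarb, 1981; Plaisted, 1995; Levy and Veanes, 2000). Testing siblings on different views of one tree is close to Treinen's (2000) undecidability result for automata on tuples of trees. In our setting there are only two views, the two fillings of the environment. Each is tested on its own, and no test sees where the holes are.

## 2 Preliminaries

We follow Yoshinaka (2012). An *$m$-stub* is a tree over a ranked alphabet $\Sigma$ and variables $x_1,\dots,x_m$, each of which occurs. An *$m$-environment* is obtained from a 1-stub by replacing every $x_1$ with the same term $y(t_1,\dots,t_m)$, where the $t_i$ are trees over $\Sigma$. Either is *$p$-copying* if each variable, respectively $y$, occurs at most $p$ times.

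Given a language $L$, an environment *accepts* a stub if substituting the stub for $y$ gives a tree in $L$, and *rejects* it otherwise. We write $S^{\rhd}$ for the environments accepting all stubs in $S$, and $E^{\lhd}$ for the stubs accepted by all environments in $E$.

An IO-CFTG has rules $A(x_1,\dots,x_m)\to s$, and arguments are derived before they are copied. Each nonterminal generates a set $\mathcal L(G,A)$ of stubs. A rule is a *copying rule* if a variable occurs more than once in $s$. We use three properties.

- A grammar has the *$(k,p)$-kernel property* (KP) if each nonterminal $A$ has a *kernel*: a set $S$ of at most $k$ $p$-copying stubs with $S^{\rhd\lhd}=\mathcal L(G,A)^{\rhd\lhd}$. For this equality it suffices that $S\subseteq\mathcal L(G,A)\subseteq S^{\rhd\lhd}$.
- A language has the *$(p,r,k)$-fiducial environment property* (FEP) if, for every set $S$ of at most $k$ $p$-copying $m$-stubs with $m\le r$, every stub accepted by all $p$-copying members of $S^{\rhd}$ lies in $S^{\rhd\lhd}$.
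- The *$(p,r,k)$-fiducial stub property* (FSP) is the FEP with stubs and environments exchanged.

A *form* is a tree $F$ over $\Sigma$ and a constant $y$, whose occurrences are its *holes*. Filling all holes with $t$ gives $F[t]$. Unless a rank is indicated, "environment" means a 0-environment, that is, a form with at least one hole. A map $\varphi$ on trees is *compositional* if $\varphi(f(t_1,\dots,t_m))$ depends only on $f$ and the $\varphi(t_i)$. Automata are complete, deterministic and bottom-up. Throughout, $\rho\ge2$ bounds the ranks of symbols.

**Lemma 1.**
1. *If $F[t]=G[t]$ for two different trees $t$, then $F=G$.*
2. *If $\varphi$ is compositional and has at most $N$ values, every tree can be shrunk to one with the same value, height less than $N$, at most $\rho^N$ nodes, and no more holes.*

*Proof.* (1) Otherwise, at a topmost position where the labels differ, one form has $y$ and the other has a subtree $H\ne y$. The equation $t=H[t]$ forces $H$ to have no hole, so it has only one solution. (2) Whenever a value repeats along a path, replace the upper subtree by the lower one. □

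## 3 Counting the Holes

### 3.1 Copy number

**Definition 2.** An environment *separates* a set $S$ of trees from a tree $s$ if it accepts every member of $S$ and rejects $s$. The *copy number* $\mathrm{cn}_k(L)$ is the least $p\ge1$ such that, whenever a set of at most $k$ trees can be separated from a tree, it can be separated from it with at most $p$ holes. If there is no such $p$, it is $\infty$.

The first claim below is Yoshinaka's observation.

**Proposition 3.**
1. *Every language has $\mathrm{cn}_1(L)=1$.*
2. *$L$ has the $(p,r,k)$-FEP iff $\mathrm{cn}_k(L)\le p$.*
3. *For $r\ge1$, the $(p,r,k)$-FSP implies $\mathrm{cn}_k(L)\le p$.*

*Proof.* (1) Let $e[t]\in L$ and $e[s]\notin L$. Change the fillings from $t$ to $s$ one hole at a time. A step that leaves $L$ gives a separating environment with one hole. If $S$ is empty, fill all holes but one with $s$.

(2) The case $m=0$ of the FEP says exactly that $\mathrm{cn}_k(L)\le p$. Conversely, suppose that the $m$-environment $e[y(\vec t\,)]$ accepts stubs $s_1,\dots,s_k$ and rejects $s$. Then $e$ separates the trees $s_i[\vec t\,]$ from $s[\vec t\,]$, and we may replace it by an environment with at most $p$ holes.

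(3) Let $E=\{y(t)\mid t\in S\}$. Reading $x_1$ as a hole identifies $E^{\lhd}$ with $S^{\rhd}$. By the FSP, if $y(s)$ rejects some member of $E^{\lhd}$, it rejects a $p$-copying one. □

Thus the FEP does not depend on $r$, and it follows from the FSP.

**Example 4.** The grammar of meanings in Yoshinaka (2012, Figure 1) is

$$\begin{aligned}
&I\to VP(NP),\qquad VP(x_1)\to V(x_1,NP)\mid V(x_1,x_1),\\
&V(x_1,x_2)\to v(x_1,x_2)\mid\wedge(V(x_1,x_2),V(x_1,x_2)),\\
&NP\to\mathbf{Adam}\mid\mathbf{Eve}\mid\mathbf{Steve},
\end{aligned}$$

where $v$ is $\mathbf{Love}$, $\mathbf{Hate}$ or $\mathbf{Kill}$. A sentence is a conjunction of atoms that all have the same pair of arguments. Sentences with the same pair are interchangeable.

Suppose that $e$ accepts two trees that are not interchangeable. They are two names or two sentences. If they are names, each argument place is a hole in all atoms of $e$ or in none. Then $e$ accepts exactly the names, as does $\mathbf{Love}(y,\mathbf{Adam})$. If they are sentences, $e$ consists of $\wedge$ and holes. Then it accepts exactly the sentences, as does $y$. With Proposition 3(1), this gives $\mathrm{cn}_k=1$ for all $k$.

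The same analysis gives kernels: two names for $NP$, two sentences with different pairs for $I$, $\{\mathbf{Love}(x_1,x_2)\}$ for $V$, and $\{\mathbf{Love}(x_1,\mathbf{Adam}),\mathbf{Love}(x_1,\mathbf{Eve})\}$ for $VP$. So the grammar belongs to Yoshinaka's class $\mathbb P(2,2,2,2)$, which he left unverified.

An infinite copy number can actually defeat the primal learner (Yoshinaka, 2012, Algorithm 1). Whenever its conjecture misses an example, that learner makes a nonterminal $[\![S]\!]$ for each set $S$ of at most $k$ $p$-copying stubs of equal rank in the data. It is initial if $S\subseteq L$. Rules with at most $q$ nonterminals on the right are extracted from the data, and are kept unless a $p$-copying environment refutes them.

**Proposition 5.** *There is a grammar with the $(2,2)$-KP whose language the primal learner fails to identify for every choice of $p,q,k\ge2$ and $r\ge1$.*

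*Proof.* Let $T_0(t)=t$ and $T_{i+1}(t)=f(T_i(t),T_i(t))$. The grammar

$$I\to A(a)\mid A(b),\qquad A(x_1)\to x_1\mid C(A(d(x_1))),\qquad C(x_1)\to f(x_1,x_1)$$

generates the trees $T_n(d^n(z))$ with $n\ge0$ and $z\in\{a,b\}$.

Suppose that $e$ accepts $t$ and $f(d(t),d(t))$. The second filling forces $t=d^j(z)$ and puts every hole at depth $j$, below symbols $f$ only. The two results are therefore $T_j(d^j(z))$ and $T_{j+1}(d^{j+1}(z))$. They differ at every position of depth $j$, so $e=T_j(y)$. Hence $\{x_1,f(d(x_1),d(x_1))\}$ is a kernel for $A$, and $\{a,f(d(a),d(a))\}$ is one for $I$. The nonterminal $C$ generates a single stub.

Choose $n$ with $2^n>p$, let $S_i=\{T_i(d^n(a)),T_i(d^n(b))\}$, and present the two trees of $S_n$ first. Each contains a new symbol, so each makes the learner extend its nonterminals. From then on $[\![S_n]\!]$ is initial, and the conjecture contains the correct rules

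$$[\![S_{i+1}]\!]\to D([\![S_i]\!])\quad(i<n),\qquad D(x_1)\to f(x_1,x_1),$$

where $D=[\![\{f(x_1,x_1)\}]\!]$. All leaves of an environment accepting $S_0$ are holes, and there are at least $2^n$ of them. So the rule $[\![S_0]\!]\to a$ is never refuted, and every later conjecture generates $T_n(a)\notin L$. □

### 3.2 Regular languages

Given an automaton, a set $S$ and a tree $s$, the *type* of a form $F$ is the tuple of the states of $F[t]$ for $t\in S\cup\{s\}$. The type is compositional.

**Theorem 6.** *If $L$ has an automaton with $n$ states, then $\mathrm{cn}_k(L)\le\rho^{\,n^{k+1}}$, and $\mathrm{cn}_k(L)$ is computable in polynomial time for fixed $k$ and $\rho$. For all $k,m\ge2$ there is an automaton with $(k+1)m+2$ states and $\rho=2$ whose language has $\mathrm{cn}_k(L)\ge2^{m^{k+1}-1}$.*

*Proof.* By Proposition 3(1) we may assume $S\ne\varnothing$. Whether a form accepts $S$ and rejects $s$ depends only on its type, and a form that does so has a hole. Lemma 1(2) gives the upper bound. For each tuple of reachable states assigned to $S$ and $s$, dynamic programming over heights below $n^{k+1}$ finds the least number of holes in a form of each type. These numbers determine $\mathrm{cn}_k(L)$.

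For the lower bound we use the familiar counter in a product of automata. Take constants $a_0,\dots,a_k$ and binary symbols $f_0,\dots,f_k$. The states are $\top$, $\bot$ and the pairs $(i,d)$ with $0\le i\le k$ and $0\le d<m$. The state of $a_i$ is $(i,0)$, and

$$f_j((i,d),(i,d))=\begin{cases}(i,0)&\text{if } i<j,\ d=m-1,\\ (i,d+1)&\text{if } i=j,\ d<m-1,\\ (i,d)&\text{if } i>j.\end{cases}$$

Every other transition gives $\top$ if each argument is $\top$ or of the form $(0,d)$, and gives $\bot$ otherwise. The accepting states are $\top$, the $(0,d)$ with $d<m-1$, and the $(i,m-1)$ with $i\ge1$.

Let $e$ separate $\{a_1,\dots,a_k\}$ from $a_0$. A tree with two different constants has state $\bot$. Since $k\ge2$, all leaves of $e$ are holes. It follows that $e[a_i]$ has state $(i,m-1)$ for every $i$, including $0$. So each subtree $F$ of $e$ gives states $(i,d_i)$ for the trees $F[a_i]$. Assign it the number $\sum_i d_im^i$.

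Leaves have number 0. The two children of a node have the same number, and the node has the next one. The root has number $m^{k+1}-1$, so $e$ is a full binary tree of that height. Conversely, that tree separates when each level is labeled with the appropriate $f_j$. □

For fixed $k\ge2$ and $\rho$, the worst case is thus $2^{\Theta(n^{k+1})}$.

### 3.3 One copying rule at the root

For a stub $u$, let $\mathrm{Inst}(u)$ be the set of trees obtained by substituting trees for its variables.

**Definition 7.** A language is *root-copying of width $j$* if it has the form
$$R\cup\bigcup_{i=1}^{j}\bigl(R_i\cap\mathrm{Inst}(u_i)\bigr)$$
for regular languages $R,R_i$ and stubs $u_i$.

We always assume that the trees in $R_i$ agree with $u_i$ at its non-variable positions. Such a language has an IO-CFTG with at most $j$ copying rules. Take one automaton for all the regular sets, and let $A_q$ generate the trees of state $q$. Add $C_i(\vec x)\to u_i$, and add $I\to C_i(A_{q_1},\dots,A_{q_m})$ whenever these states put $u_i$ in $R_i$. The initial symbols are $I$ and the $A_q$ with $q$ accepting for $R$.

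**Theorem 8.** *A root-copying language of width 1 has finite $\mathrm{cn}_k$ for every $k$.*

*Proof.* Let $L=R\cup(R_1\cap\mathrm{Inst}(u))$, and let $e$ separate $S\ne\varnothing$ from $s$. Types refer to an automaton for both $R$ and $R_1$. "Bounded" means bounded in terms of this automaton, $u$ and $k$.

If $e[t]\in R$ for all $t\in S$ and $e[s]\notin R_1$, shrink $e$ preserving its type. Otherwise some filling of $e$ agrees with $u$ at its non-variable positions. Then each variable position of $u$ is a position of $e$ or lies strictly below a hole. Call the subtrees of $e$ at the former positions *pieces*. At most $|u|$ holes lie outside the pieces. We replace the pieces by forms of the same types with boundedly many holes.

*Case 1: $e[t]\in\mathrm{Inst}(u)$ for some $t\in S$.* Consider one variable of $u$. If one of its positions lies strictly below a hole, its value in $e[t]$ is smaller than $t$. Then its pieces have no holes, and we keep them.

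Otherwise its pieces satisfy $F_1[t]=\dots=F_m[t]$. Where one of them has a hole, each of the others has a hole or the tree $t$. Hence there is a tree $H$ with extra constants $y_P$, for $\varnothing\ne P\subseteq\{1,\dots,m\}$, from which $F_i$ is obtained by replacing $y_P$ with $y$ if $i\in P$ and with $t$ otherwise. For any such $H$, the $m$ forms agree on $t$. They agree on a tree other than $t$ iff no $y_P$ with $P\neq\{1,\dots,m\}$ occurs in $H$. Shrink $H$ preserving the truth value of this condition and the $m$ types.

After doing this for each variable, membership in $R$, $R_1$ and $\mathrm{Inst}(u)$ is unchanged for all fillings from $S\cup\{s\}$.

*Case 2: there is no such $t$.* Then $e[t]\in R$ for all $t\in S$, and $e[s]\in R_1\setminus\mathrm{Inst}(u)$. So two positions of one variable carry different subtrees of $e[s]$. Shrink all pieces at other positions, preserving their types. Treat the at most two remaining pieces in turn. It suffices to show that, if $F[s]\ne v$, some form $F'$ of the same type with boundedly many holes has $F'[s]\ne v$.

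Shrink $F$ to $F_0$, of the same type and of size at most a bounded number $b$. If $F_0[s]\ne v$, take $F_0$. Otherwise $s$ occurs at most $b$ times in $v$. If $F$ has at most $b$ holes, keep it. If it has more, shrink it preserving its type and its number of holes counted up to $b+1$. Then $s$ occurs more than $b$ times in $F'[s]$, so $F'[s]\ne v$. □

At any width, a bound on the holes makes the most basic distributional question decidable.

**Proposition 9.** *Given a root-copying language, trees $t,t'$ and a number $p$, one can decide whether some environment with at most $p$ holes accepts both trees.*

*Proof.* Context unification with regular constraints is decidable (Jeż, 2019). This is the solvability of term equations whose unknowns range over trees and one-hole contexts, where tree unknowns may be confined to regular languages.

Cut an environment at the nodes where the paths to its holes branch. If it has at most $p$ holes, it is an instance of one of finitely many expressions $e$ in tree and context unknowns. The condition $e[t]\in R_i\cap\mathrm{Inst}(u_i)$ becomes $e[t]=z=u_i$ with $z\in R_i$, using fresh unknowns for $z$ and the variables of $u_i$. The set $R$ and the tree $t'$ are handled in the same way. This leaves finitely many systems to solve. □

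### 3.4 Computing by filling holes

Both remaining constructions use one encoding, in which changing the filling of a form performs one step of a computation.

A *machine* $M$ consists of an alphabet $\Gamma$ with a blank $\square$, a nonempty regular set $V\subseteq\Gamma^+$ of inputs, a map $\delta:\Gamma^3\to\Gamma$, and a set of *halting* letters $\gamma$, which satisfy $\delta(\alpha,\gamma,\beta)=\gamma$. The *successor* of $\gamma_1\cdots\gamma_\ell$ is $\gamma'_1\cdots\gamma'_\ell\square$, where $\gamma'_i=\delta(\gamma_{i-1},\gamma_i,\gamma_{i+1})$ and $\gamma_0=\gamma_{\ell+1}=\square$. The machine *halts* on $w\in V$ if a halting letter eventually appears, and $\tau(w)$ is the number of steps this takes. A Turing machine with a one-way infinite tape is effectively put in this form by writing its state on the scanned cell and letting $V$ consist of the initial configurations followed by a blank.

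We use a constant $a$, each letter of $\Gamma$ as a symbol of rank $|\Gamma|+1$, and a symbol $h$ of rank $|\Gamma|+2$. The first $|\Gamma|$ children of a node are its *slots*, indexed by $\Gamma$. The next child is its *link*, and the last child of $h$ is its *load*.

For $w\in V$, let $\bar w$ be the chain of nodes labeled by the letters of $w$ and joined by links, in which all slots and the last link are $a$. Put

$$\bar V=\{\bar w\mid w\in V\},\qquad\langle t\rangle=h(a,\dots,a,t),\qquad s_w=\langle\bar w\rangle .$$

The two fillings will be $a$ and $s_w$. For fixed $w$, write $t\rightrightarrows t'$ if $t=F[a]$ and $t'=F[s_w]$ for some form $F$. This means that $t'$ arises from $t$ by replacing zero or more leaves $a$ with $s_w$.

A node *spells* the empty word if all its slots are $a$. It spells $\gamma v$ if all its slots are $a$ except slot $\gamma$, which holds an $h$-node that spells $v$, has link $a$, and has a load in $\bar V$.

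A *row* is a chain of nodes, its *cells*, joined by links and ended by $a$. It has $\ell\ge1$ cells labeled in $\Gamma$, followed by $b\ge0$ cells labeled $h$ with loads in $\bar V$. Cell $i$ must spell some word $v_i$. Its *history* is its label, with $h$ read as $\square$, followed by $v_i$. The *content* of the row is the word formed by the last letters of the histories. The row is *halted* if its content contains a halting letter.

For an integer $n$, let $\mathrm{Row}_n$ be the set of rows satisfying two conditions.

- Modulo 2, we have $b\equiv n$, $|v_i|\equiv n$ for $i\le\ell$, and $|v_{\ell+j}|\equiv n-j$ for $1\le j\le b$.
- Each nonempty $v_i$ ends in $\delta(\beta_{i-1},\beta_i,\beta_{i+1})$. Here $\beta_i$ is the second last letter of the history of cell $i$, or $\square$ if there is no such letter or cell.

The set $\mathrm{Row}_n$ depends only on the parity of $n$. It is regular, since an automaton need only check the shape and record parities and the last two letters of neighboring histories. The same holds for its halted members. Note that $\bar V\subseteq\mathrm{Row}_0$.

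**Lemma 10.** *Let $J\in\mathrm{Row}_n$.*
1. *If $J\rightrightarrows J'\in\mathrm{Row}_n$, then $J'=J$.*
2. *If $J\rightrightarrows J'\in\mathrm{Row}_{n+1}$, then the content of $J'$ is the successor of that of $J$, and a leaf is replaced in every cell.*
3. *There is a $J'$ as in (2).*

*Proof.* Consider which leaves can be replaced if the result is to be a row. A leaf in a load cannot, because trees in $\bar V$ contain no $h$. Neither can the link of a node inside a slot, nor a slot of a node that already has an occupied slot. Two possibilities remain. In each cell, one slot of the innermost node may be replaced, which appends a letter to $v_i$. The last link of the row may also be replaced, which adds a cell with history $\square$.

So $b$ and each $|v_i|$ grow by 0 or 1. In (1), the parities forbid all growth. In (2), they force growth everywhere. The second last letters in $J'$ then form the content of $J$, and the second condition on $\mathrm{Row}_{n+1}$ gives the claim. For (3), replace the last link and, in each cell, the innermost slot indexed by the letter that $\delta$ prescribes. □

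### 3.5 Two copying rules at the root

The tree $a$ is a *log* of length 0. If $X$ is a log of length $n$ and $J\in\mathrm{Row}_n$, then
$$X\cdot J=h(a,\dots,a,X,J)$$
is a log of length $n+1$. In particular $s_w=a\cdot\bar w$ is a log. The logs of odd length form a regular set $O$. With a new ternary symbol $g$, let $L_M=L_1\cup L_2$, where

$$\begin{aligned}
L_1&=\{g(a,X,X)\mid X\in O\},\\
L_2&=\{g(s_w,X\cdot J,X)\mid w\in V,\ X\in O,\ J\in\mathrm{Row}_1\text{ halted}\}.
\end{aligned}$$

This language is root-copying of width 2. The regular sets $R_1,R_2$ are obtained by letting the two occurrences of $X$ vary independently, and they are disjoint.

**Lemma 11.**
1. *Suppose $e\ne y$, $e[t]\in L_1$ and $e[t']\in L_2$. Then $t=a$ and $t'=s_w$ for some $w$ on which $M$ halts, and $e$ has at least $\max(|w|,\tau(w))$ holes.*
2. *Every environment accepting $a$ and $s_w$ has $e[a]\in L_1$ and $e[s_w]\in L_2$.*
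3. *If $M$ halts on $w$, some environment accepts $a$ and $s_w$.*

*Proof.* Suppose that $X\rightrightarrows Y$ for logs $X$ and $Y$. Their rows, matched from the root downwards, are related by $\rightrightarrows$. If the last link of $X$ is not replaced, the lengths are equal, and $X=Y$ by Lemma 10(1). If it is replaced, $Y$ is longer by one and its lowest row is $\bar w$. In particular,

$$X\rightrightarrows Y\text{ implies }X=Y\text{ when the lengths have the same parity.}\tag{$*$}$$

(1) Write $e=g(e_0,F,G)$. Since $e_0[t]=a$ and $e_0[t']=s_w$ for some $w$, we have $e_0=y$, $t=a$ and $t'=s_w$. Let $G[s_w]=X$ and $F[s_w]=X\cdot J_n$, where $X$ has rows $J_0,\dots,J_{n-1}$ from the bottom and $n$ is odd. By $(*)$, $G[a]=X$, and hence $F[a]=X$.

So $X\rightrightarrows X\cdot J_n$, which gives
$$\bar w=J_0\rightrightarrows J_1\rightrightarrows\dots\rightrightarrows J_n .$$
By Lemma 10(2), the contents of these rows are the computation on $w$, and $F$ has at least $n|w|$ holes. Since $J_n$ is halted, $n\ge\tau(w)$.

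(2) We have $e\ne y$, because $a\notin L_M$. Within one $L_i$, each child of the root is a log whose length has a prescribed parity. If both fillings lay in the same $L_i$, they would be equal by $(*)$, although $e$ has a hole. The case $e[s_w]\in L_1$, $e[a]\in L_2$ is excluded by (1).

(3) Choose an odd $n\ge\tau(w)$. Lemma 10 gives rows $J_i\in\mathrm{Row}_i$ with $\bar w=J_0\rightrightarrows\dots\rightrightarrows J_n$ and $J_n$ halted. Let $X$ be the log of $J_0,\dots,J_{n-1}$. Then some form $F$ witnesses $X\rightrightarrows X\cdot J_n$, and $g(y,F,X)$ is the required environment. □

**Lemma 12.** *For $k\ge2$, $\mathrm{cn}_k(L_M)\ge\max(|w|,\tau(w))$ for every $w$ on which $M$ halts. If there are only finitely many such $w$, then $\mathrm{cn}_k(L_M)$ is finite.*

*Proof.* In $L_M$ the symbol $g$ occurs only at the root, so every environment rejects $g(a,a,g(a,a,a))$. The environments separating $\{a,s_w\}$ from this tree are thus exactly those accepting $a$ and $s_w$. Lemma 11 gives the lower bound.

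Suppose that $Q=\{a\}\cup\{s_w\mid M\text{ halts on }w\}$ is finite. Let $e$ separate $S$ from $s$. We may assume $S\ne\varnothing$ and $e\ne y$, so no tree in $S$ contains $g$. We may also disregard the finitely many cases with $S\cup\{s\}\subseteq Q$.

Suppose first that $e$ sends members of $S$ into both $L_1$ and $L_2$. By Lemma 11(1), any environment other than $y$ that does so accepts only trees in $Q$. Hence $S\subseteq Q$ and $s\notin Q$. For each of these finitely many sets $S$, fix one such environment accepting $S$. It rejects all trees outside $Q$.

Otherwise $e$ sends all of $S$ into one $L_i$. By Theorem 8, some $e'$ with at most $\mathrm{cn}_k(L_i)<\infty$ holes separates $S$ from $s$ with respect to $L_i$. We have $e'\ne y$, since no tree in $S$ contains $g$. If $e'[s]$ were in $L_{3-i}$, Lemma 11(1) would give $S\cup\{s\}\subseteq Q$. So $e'$ also separates with respect to $L_M$. □

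The other hypothesis of the primal learner always holds here.

**Lemma 13.** *From $M$ one can construct a grammar for $L_M$ that has the $(2,2)$-KP and two copying rules, and that duplicates exactly one subtree in each derivation.*

*Proof.* Use the grammar described after Definition 7. Let the state of a tree determine its root symbol and whether it contains $g$, and keep only the $A_q$ for states of trees without $g$. Each $C_i$ generates one 2-copying stub. Any single member of $L_M$ is a kernel for $I$, since only $y$ accepts it.

If $A_q$ generates more than one tree, choose two of them, $t\ne t'$, with different links if this is possible. Suppose that $e$ accepts both. Then $e\neq y$, and all fillings of $e$ by trees of state $q$ lie in the same $R_i$. It remains to check that the two copies of $X$ are equal in each of them.

If both positions of $X$ are positions of $e$, the forms there are identical by Lemma 1(1). Otherwise $i=2$ and the second child of $e$ is $y$. The third child, filled with $t$, is then a proper subtree of $t$. So it has no hole, and it equals the links of both $t$ and $t'$. By our choice, every tree of state $q$ has this link. In either case $e$ accepts all trees of state $q$, so $\{t,t'\}$ is a kernel. □

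**Theorem 14.** *Fix $k\ge2$ and $r\ge1$, and consider the grammars of Lemma 13.*
1. *For one fixed such grammar, it is undecidable whether two trees have a common environment. The least number of holes in a common environment, when one exists, has no computable bound in the sizes of the trees. The language has neither the $(p,r,k)$-FEP nor the $(p,r,k)$-FSP for any $p$.*
2. *Whether the language of a given grammar has the $(p,r,k)$-FEP for some $p$ is $\Sigma^0_2$-hard. Whether it has the property for a given $p$ is undecidable.*
3. *Among the grammars for which some $p$ works, the least such $p$ has no computable bound in the size of the grammar.*

*Proof.* (1) Take $M$ with an undecidable halting set. Then $\tau$ has no computable bound on that set. Apply Lemmas 11 and 12 and Proposition 3.

(2) By Lemma 12, some $p$ works iff $M$ halts on only finitely many inputs. That problem is $\Sigma^0_2$-complete (Soare, 1987). It would be recursively enumerable if the FEP were decidable from the grammar and $p$.

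(3) Let $V$ consist of a single input. Then the copy number is finite, and a computable bound on it would bound the halting time of every machine that halts. □

### 3.6 Sibling copying

The shift in $L_2$ places two copies at different depths. If copying is recursive, sibling copies are enough.

**Theorem 15.** *There is a fixed IO-CFTG, whose only copying rule is $C(x_1)\to f(x_1,x_1)$, for which membership in the closure $\{t,t'\}^{\rhd\lhd}$ of two given trees is undecidable. The number of holes needed to separate two trees from a third has no computable bound in their sizes.*

*Proof.* Add a binary symbol $f$ and a constant $\#$ to the alphabet of Section 3.4. A *bush* is a tree built with $f$ from trees without $f$. Its *tip* is the rightmost of these trees. Let $U_j$ be the regular set of bushes whose tip is $\langle J\rangle$ for some $J\in\mathrm{Row}_j$. Put $A_0=\{a\}$, $B_0=\{s_w\mid w\in V\}$ and

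$$\begin{aligned}
A_{2j+1}&=\{f(t,u)\mid t\in A_{2j},\,u\in U_j\},&B_{2j+1}&=\{f(t,t)\mid t\in B_{2j}\},\\
A_{2j+2}&=\{f(t,t)\mid t\in A_{2j+1}\},&B_{2j+2}&=\{f(t,u)\mid t\in B_{2j+1},\,u\in U_{j+1}\}.
\end{aligned}$$

The language consists, for all $n\ge1$, of the trees in $A_{2n}$ and those trees in $B_{2n}$ whose tip carries a halted row. The recursion has period 4, so a grammar of the stated kind generates it.

We claim that $\{a,s_w\}$ can be separated from $\#$ iff $M$ halts on $w$, and that this needs at least $\tau(w)$ holes. The theorem follows by taking $M$ with an undecidable halting set.

Let $e$ accept $a$ and $s_w$. Neither tree contains $f$, so $e$ is a bush. Write $e=e_{2n}$, where $e_i=f(e_{i-1},e'_i)$ and $e_0$ contains no $f$. Let $z_i$ be the tip of $e_i$.

Suppose that $e_0$ has no hole. Then both fillings lie in $A_{2n}$, or both lie in $B_{2n}$. At each copying level, $e_{i-1}=e'_i$ by Lemma 1(1). At each other level, the two fillings of $z_i$ carry rows of the same parity, so $z_i$ has no hole by Lemma 10(1). Hence $e$ accepts $\#$.

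Suppose that $e_0$ has a hole. Its two fillings are distinct members of $A_0\cup B_0$, and by Lemma 10(1) they cannot both lie in $B_0$. The smaller one is therefore $a$, and $e_0=y$. Thus $e[a]\in A_{2n}$, $e[s_w]\in B_{2n}$, and $e$ rejects $\#$.

Write $z_{2j}[s_w]=\langle J_j\rangle$, so that $J_0=\bar w$, $J_j\in\mathrm{Row}_j$ and $J_n$ is halted. For $j<n$ we obtain in turn

$$z_{2j+1}[s_w]=\langle J_j\rangle,\qquad z_{2j+1}[a]=\langle J_j\rangle,\qquad z_{2j+2}[a]=\langle J_j\rangle .$$

The first equation comes from the copying in $B_{2j+1}$, the second from Lemma 10(1), and the third from the copying in $A_{2j+2}$. Hence $J_j\rightrightarrows J_{j+1}$. By Lemma 10(2), $M$ halts within $n$ steps, and each of the $n$ disjoint forms $z_{2j+2}$ has a hole.

Conversely, suppose that $M$ halts on $w$. By Lemma 10, choose $n\ge1$ and rows $J_j\in\mathrm{Row}_j$ with $J_0=\bar w$ and $J_n$ halted, together with forms $F_j$ witnessing $J_j\rightrightarrows J_{j+1}$. Put $e_0=y$ and $e'_{2j+1}=e_{2j}[s_w]$. Let $e'_{2j+2}$ be $e_{2j+1}[a]$ with its tip $\langle J_j\rangle$ replaced by $\langle F_j\rangle$. By induction, $e_i[a]\in A_i$ and $e_i[s_w]\in B_i$, and the tip of $e_{2j}[s_w]$ is $\langle J_j\rangle$. So $e_{2n}$ separates $\{a,s_w\}$ from $\#$. □

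## 4 Discussion

The parameter $p$ in Yoshinaka's learners plays two roles: it bounds the copying in the rules, and it bounds the copying in the tests. Our results show that the first gives no control over the second. The recursive grammar of Example 4 copies without bound and needs only one hole. The grammars of Theorem 14 copy once and can need uncomputably many. That theorem is sharp in both the number of trees and the width, by Proposition 3 and Theorem 8.

These results concern the fiducial properties and the learners that rely on them. They do not say that the languages are hard to learn by other means.

Both undecidability proofs use regular constraints to check the rows. We do not know whether the copy number can be uncomputably large for finite unions of sets $\mathrm{Inst}(u)$ with no such constraints.
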